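# Non-expansive posteriors in dominated Bayesian nonparametric models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein approach to posterior contraction rates (PCRs) requires the posterior to be a Lipschitz function of the empirical measure. Under the Dirichlet process prior the Lipschitz constant is at most one at every sample size, so that the posterior never moves more than the data. In this paper, we ask whether a prior on densities with full support can have this property, and how smooth its densities can be. On the unit interval we show that the logistic Brownian prior has it, for all Wasserstein distances at once. We then show that this example lies at the limit of what any prior can achieve. In dimension one the densities cannot all be smoother than Brownian paths, in dimension two they cannot all be bounded away from zero, and in dimension three or more no such prior exists. These statements follow from a lower bound on the Lipschitz constants that makes no assumption on the form of the prior. As a by-product, the logistic Brownian prior attains the minimax Wasserstein PCR, with an explicit constant, uniformly over all true distributions.

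## 1 Introduction

Continuity of the posterior with respect to the data is a basic requirement of Bayesian inference. For a fixed sample size it has been quantified by Stuart (2010) and Sprungk (2020) for inverse problems, and by Dolera and Mainini (2023) for general kernels. Camerlenghi et al. (2022) showed that it also yields PCRs, provided that the posterior is Lipschitz in the empirical measure, in Wasserstein distance, with a constant $L_n$ that is controlled as the sample size $n$ grows. Their examples are two discrete priors, the Dirichlet process and the normalized extended Gamma process, and they propose dominated models as a direction for further work. For logistic Gaussian models, Dolera et al. (2024) and Dolera et al. (2026) use local estimates, in Hilbert norms and near the true value of a sufficient statistic. Other PCRs for priors on densities, such as those of van der Vaart and van Zanten (2008) and Chae et al. (2021), rest on prior mass conditions at the true density. We know of no prior on densities with full support for which $L_n$ has been shown to be bounded.

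In this paper, we study the priors with $L_n\le1$ for all $n$, which we call non-expansive. The value one is attained in the limit by the Dirichlet process, and no prior with full support has a smaller limit. Our first result is that the logistic Brownian prior on $[0,1]$ (Leonard, 1978; Lenk, 1988; Bialek et al., 1996) is non-expansive in every Wasserstein distance, and that its posterior is stochastically increasing in the data. Our second result concerns an arbitrary prior with full support in dimension $d$. If it is concentrated on the Sobolev class $H^s$, with $s>1-d/2$, then
$$\limsup_{n\to\infty}\,n^{2/(2s+d)}(L_n-1)=+\infty .$$
The same holds for $s=1-d/2$ under a mild positivity condition. For $s=0$, square integrability may be replaced by absolute continuity. Thus Brownian regularity is the exact threshold on the line, and for $d\ge3$ a non-expansive model with full support is necessarily non-dominated. Domination always refers here to Lebesgue measure.

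Section 2 fixes the notation and describes the key arguments. Section 3 states and proves the two theorems, and derives a PCR. Section 4 gives examples, and Section 5 discusses what remains open. The appendices contain auxiliary lemmas and the proof of the PCR.

## 2 Wasserstein continuity in Bayesian nonparametrics

Let $\mathbb X\subset\mathbb R^d$ be compact with nonempty interior, and let $\mathcal P(\mathbb X)$ be the space of probability measures on $\mathbb X$, with the weak topology. We write $\rho(g)=\int g\,d\rho$, and $D(z,r)$ for the closed Euclidean ball. A random measure $P$ has prior distribution $\pi$ and, given $P$, the observations $X_1,X_2,\dots$ are independent with law $P$. For $x\in\mathbb X^n$, we denote by $\pi_n(\cdot|x)$ the posterior, by $\alpha_n(\cdot|x)$ the predictive distribution, and by $\mathfrak e^x=n^{-1}\sum_i\delta_{x_i}$ the empirical measure.

We say that $\pi$ has *full support* if it charges every nonempty open subset of $\mathcal P(\mathbb X)$. The law of $(X_1,\dots,X_n)$ then has support $\mathbb X^n$, so that $\pi_n$ and $\alpha_n$ have at most one continuous version.

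### 2.1 Non-expansive priors

Let $\mathcal W_p$ be the $p$-Wasserstein distance on $\mathcal P(\mathbb X)$, and let $\mathbb W_p$ be the $p$-Wasserstein distance on $\mathcal P(\mathcal P(\mathbb X))$ built on $\mathcal W_p$. The continuity assumption of Camerlenghi et al. (2022) is that some version of the posterior satisfies
$$\mathbb W_p\big(\pi_n(\cdot|x),\pi_n(\cdot|y)\big)\le L\,\mathcal W_p(\mathfrak e^x,\mathfrak e^y),\qquad x,y\in\mathbb X^n. \tag{1}$$
Let $L_{n,p}\in[0,\infty]$ be the best constant in (1), and put $L_n=L_{n,1}$. Similarly, let $\ell_n$ be the best constant in
$$\mathcal W_1\big(\alpha_n(\cdot|x),\alpha_n(\cdot|y)\big)\le \ell\,\mathcal W_1(\mathfrak e^x,\mathfrak e^y),\qquad x,y\in\mathbb X^n.$$
Kantorovich duality gives $\ell_n\le L_n$.

**Definition 2.1.** A prior is *non-expansive* if $L_n\le1$ for every $n\ge1$.

Under a Dirichlet process with total mass $q$ (Ferguson, 1973), the posterior is the law of $w_0P'+\sum_iw_i\delta_{x_i}$, where the law of $(w,P')$ does not depend on $x$ and $\mathsf Ew_i=1/(n+q)$ for $i\geq 1$. Hence $L_{n,p}^p\le n/(n+q)$. On the other hand, Lemma A.2 applied to constant samples shows that $\liminf_n\ell_n\ge1$ for every prior with full support.

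Both of our proofs examine how the predictive distribution responds to a single observation. For the logistic Brownian prior, we express this response as a covariance. A correlation inequality gives its sign, and two exact identities bound its size.

For a general prior, the response is a self-adjoint smoothing operator. Informally, non-expansiveness makes it behave like a positive kernel, and hence like a kernel of order at most two, as in Korovkin's saturation theorem. The martingale property of the posterior then forces a bandwidth of order at most $n^{-1/2}$. A cell of this side contains about $n^{1-d/2}$ observations, and this number diverges only if $d=1$.

## 3 Main results

Let $B$ be a standard Brownian motion and $\sigma>0$. The *logistic Brownian prior* on $\mathbb X=[0,1]$ is the law of
$$P(dt)=\frac{e^{\sigma B_t}\,dt}{\int_0^1e^{\sigma B_s}\,ds}.$$
It has full support. Its densities are positive and continuous, and belong to $H^s$ for every $s<1/2$. We use the version of its posterior given by the Bayes formula.

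**Theorem 3.1.** *Under the logistic Brownian prior, for all $n\ge1$ and $x,y\in[0,1]^n$ there is a coupling $(P^x,P^y)$ of $\pi_n(\cdot|x)$ and $\pi_n(\cdot|y)$ such that*
$$\mathsf E\,\mathcal W_p^p(P^x,P^y)\le\mathcal W_p^p(\mathfrak e^x,\mathfrak e^y)\qquad\text{for all }p\ge1 .$$
*In particular, $L_{n,p}\le1$ for all $n$, $p$ and $\sigma$. If $x_i\le y_i$ for all $i$, then $P^x$ is almost surely stochastically smaller than $P^y$.*

Call $\rho\in\mathcal P(\mathbb X)$ *thick* if there is $K<\infty$ such that $\rho(D(z,r))\ge r^K$ for all $z\in\mathbb X$ and $r\le1/2$. On a cube, every density bounded away from zero is thick.

**Theorem 3.2.** *Let $\pi$ have full support, and let $O\subset\mathbb X$ be a nonempty open subset of $\mathbb R^d$. Let $s\ge1-d/2$ and $\gamma=2/(2s+d)\in(0,1]$. Assume one of the following:*

*i) almost surely, the restriction of $P$ to $O$ belongs to $H^s_{\rm loc}(O)$;*

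*ii) $s=0$ and, almost surely, the restriction of $P$ to $O$ is absolutely continuous.*

*If $\gamma=1$, assume also that $P$ is almost surely thick. Then*
$$\limsup_{n\to\infty}n^\gamma(\ell_n-1)=+\infty,$$
*and hence the same holds for $L_n$.*

No moment condition is imposed on the Sobolev norm or on the exponent $K$. In particular, a non-expansive prior with full support on $[0,1]^d$ cannot be concentrated on any of the following classes:

- for $d=1$, the $\beta$-Hölder densities with a given $\beta>1/2$, or the densities in $H^{1/2}$ that are bounded away from zero;
- for $d=2$, the $\beta$-Hölder densities with a given $\beta>0$, or the densities that are bounded away from zero;
- for $d\ge3$, the class of all densities.

By Theorem 3.1, the exponent $1/2$ in the first item is optimal.

### 3.1 Proof of Theorem 3.1

Let $\mathsf M$ be the $\sigma$-finite distribution of $\phi=c+\sigma B$, where $c$ is distributed according to Lebesgue measure on $\mathbb R$. Put $A(dt)=e^{\phi(t)}dt$ and $\Gamma=A[0,1]$. For $x\in[0,1]^n$ define the probability measure
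$$d\mathsf Q_x=Z(x)^{-1}\exp\Big\{\sum_i\phi(x_i)-\Gamma\Big\}\,d\mathsf M, \tag{2}$$
with expectation $\mathsf E_x$ and covariance $\mathsf{Cov}_x$. The variable $e^c$ is the usual latent variable for normalized random measures (James et al., 2009).

All integrands below are bounded, locally uniformly in the parameters, by finite sums of terms
$$C(1+|c|)^2\exp\big\{jc+C\|B\|_\infty-C^{-1}e^{c-\sigma\|B\|_\infty}\big\},\qquad j\ge1. \tag{3}$$
These are integrable, as is seen by integrating first in $c$. This justifies the differentiations under the integral sign.

Change variables from $c$ to $\Gamma$ in (2). Under $\mathsf Q_x$, the variable $\Gamma$ is Gamma$(n,1)$ and independent of $B$, and $A/\Gamma$ has law $\pi_n(\cdot|x)$. Therefore $\lambda_x(t):=\mathsf E_xe^{\phi(t)}$ is $n$ times the predictive density, and
$$\mathsf{Cov}_x(\Gamma,e^{\phi(t)})=\lambda_x(t),\qquad \mathsf{Cov}_x(\Gamma,\phi(t))=\mathsf{Cov}_x(\Gamma,\log\Gamma)=1. \tag{4}$$
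By Lemma A.1, any two of the variables $\phi(t)$, $e^{\phi(t)}$ and $A[s,t]$ have nonnegative covariance under $\mathsf Q_x$. In particular, the kernel
$$\begin{aligned}k_x(s,t)&:=\sigma^2\,\mathsf{Cov}_x\big(A[0,s\wedge t],A[s\vee t,1]\big)\\&=\sigma^2\big\{\mathsf E_xA[s\vee t,1]-\mathsf{Cov}_x(A[s,1],A[t,1])\big\}\end{aligned} \tag{5}$$
is nonnegative. The second expression follows from (4).

*The response to one observation.* Put $S(t,x)=\mathsf E_xA[t,1]=n\,\alpha_n([t,1]|x)$ and $h_x(t)=\sigma^2\sum_i(x_i\wedge t)$. The Cameron–Martin formula gives
$$Z(x)\,\mathsf E_xG(\phi)=e^{\frac{\sigma^2}2\sum_{i,j}x_i\wedge x_j}\int G(\phi+h_x)\exp\Big\{nc-\int_0^1e^{h_x}dA\Big\}\,d\mathsf M. \tag{6}$$
The derivative of $\int_t^1e^{h_x}dA$ in $x_i$ is $\sigma^2\int_{t\vee x_i}^1e^{h_x}dA$, which is continuous in $(t,x)$. Write $S$ as the ratio of (6) for $G=A[t,1]$ and for $G=1$. It follows that $S$ is $C^1$, with
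$$\partial_{x_i}S(t,x)=k_x(x_i,t),\qquad \partial_tS(t,x)=-\lambda_x(t). \tag{7}$$

*The first identity.* Apply the Cameron–Martin formula for the shift $\phi(t)\mapsto\phi(t)+\varepsilon t$ to the function $(G-\mathsf E_xG)\,d\mathsf Q_x/d\mathsf M$, with $G=A[s,1]$. Differentiating at $\varepsilon=0$ gives
$$\mathsf E_x\int_s^1t\,A(dt)-\mathsf{Cov}_x\Big(A[s,1],\int_0^1t\,A(dt)\Big)=\sigma^{-2}\,\mathsf{Cov}_x\big(A[s,1],\phi(1)-\phi(0)\big).$$
By (5), the left-hand side is $\sigma^{-2}\int_0^1k_x(s,t)\,dt$. Using (4) and Lemma A.1, we obtain
$$\int_0^1k_x(s,t)\,dt=1-\mathsf{Cov}_x(A[0,s],\phi(1))-\mathsf{Cov}_x(A[s,1],\phi(0))\le1. \tag{8}$$

*The second identity.* Take $B$ two-sided, so that $\mathsf M$ is invariant under time shifts. For $x\in(0,1)^n$, let $S(t,x,a,b)$ be the mean of $A[t,b]$ when $\Gamma$ is replaced by $A[a,b]$ in (2). This function is $C^1$ near $(a,b)=(0,1)$, by the same argument as above, with $h_x=0$ on the negative half-line. At $(a,b)=(0,1)$ we have
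$$\partial_aS=\mathsf{Cov}_x(A[t,1],e^{\phi(0)}),$$
$$\partial_bS=\lambda_x(1)-\mathsf{Cov}_x(A[t,1],e^{\phi(1)})=\mathsf{Cov}_x(A[0,t],e^{\phi(1)}).$$
A common translation of all the arguments leaves $S$ unchanged, so its partial derivatives sum to zero. By (7) and Lemma A.1,
$$\sum_ik_x(x_i,t)=\lambda_x(t)-\mathsf{Cov}_x(A[0,t],e^{\phi(1)})-\mathsf{Cov}_x(A[t,1],e^{\phi(0)})\le\lambda_x(t). \tag{9}$$
This extends to $x\in[0,1]^n$ by continuity.

*The coupling.* Let $q_n(u,x)$ be the $u$-quantile of $\alpha_n(\cdot|x)$, so that $S(q_n,x)=n(1-u)$. By (7), $\partial_{x_i}q_n=k_x(x_i,q_n)/\lambda_x(q_n)$. Hence (5), (9) and (8) give, respectively,
$$\partial_{x_i}q_n\ge0,\qquad\sum_i\partial_{x_i}q_n\le1,\qquad\int_0^1\partial_{x_i}q_n(u,x)\,du\le\frac1n .$$
The first two properties and Jensen's inequality yield
$$|q_n(u,x)-q_n(u,y)|^p\le\int_0^1\sum_i\partial_{x_i}q_n\big(u,x+\theta(y-x)\big)\,|x_i-y_i|^p\,d\theta .$$
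The third then yields
$$\int_0^1|q_n(u,x)-q_n(u,y)|^p\,du\le\frac1n\sum_i|x_i-y_i|^p. \tag{10}$$

Arrange $x$ and $y$ in increasing order, so that the right-hand side of (10) equals $\mathcal W_p^p(\mathfrak e^x,\mathfrak e^y)$ for every $p$. Take independent uniform variables $u_k$, $k\ge n$, and continue the two samples by
$$x_{k+1}=q_k(u_k,x_1,\dots,x_k),\qquad y_{k+1}=q_k(u_k,y_1,\dots,y_k).$$
Each continuation follows the predictive rule. By de Finetti's theorem, the two sequences of empirical measures converge almost surely to limits $P^x\sim\pi_n(\cdot|x)$ and $P^y\sim\pi_n(\cdot|y)$.

By (10), $k^{-1}\sum_{i\le k}|x_i-y_i|^p$ is a supermartingale for $k\ge n$. It dominates $\mathcal W_p^p$ between the two empirical measures, so Fatou's lemma gives the stated inequality. Finally, the relation $x_i\le y_i$ is preserved by the rearrangement and by each step of the continuation, which gives the stochastic ordering. $\square$

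This last step is a coupling version, for all $p$, of the case $\bar L=1$ of Camerlenghi et al. (2022, Proposition 3.1).

### 3.2 Proof of Theorem 3.2

Suppose that the conclusion fails. Then there is $\kappa>0$ such that, with $\varepsilon_n=\kappa n^{-\gamma}$,
$$\max(\ell_n,\ell_{n+1})\le1+\varepsilon_n\le2$$
for all large $n$. We consider only such $n$, and use the Lipschitz versions of the predictive distributions.

After a translation and a dilation, $\operatorname{diam}\mathbb X\le1$ and $D(0,2r_0)\subset O$ for some $r_0>0$. Fix $\nu\in\mathcal P(\mathbb X)$ with support $\mathbb X$, and a nonzero smooth function $0\le\chi\le1$ supported in $D(0,r_0/2)$. A subscript $n$ on $\mathsf P$, $\mathsf E$, $\mathsf{Var}$ or $\mathsf{Cov}$ denotes conditioning on $(X_1,\dots,X_n)=x$. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $L^2(\alpha_n)$. Constants $C$ do not depend on $n$ or on the data.

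*Step 1: the response operator.* For Lipschitz $g$, define
$$T_ng(z)=(n+1)\,\alpha_{n+1}(g|x,z)-n\,\alpha_n(g|x).$$
Then $T_n1=1$ and $\operatorname{Lip}(T_ng)\le(1+\varepsilon_n)\operatorname{Lip}(g)$. Since $\mathsf E_n[h(X_{n+1})\alpha_{n+1}(g)]=\mathsf E_n[P(h)P(g)]$, almost surely
$$\langle h,T_ng\rangle_n=\alpha_n(h)\alpha_n(g)+(n+1)\,\mathsf{Cov}_n(P(h),P(g)).$$
Thus $T_n$ is symmetric, and by continuity this holds for every $x$.

If $\alpha_n(g)=0$, then $T_n^kg$ has mean zero, so $\|T_n^kg\|_n\le(1+\varepsilon_n)^k\operatorname{Lip}(g)$. The sequence $k\mapsto\|T_n^kg\|_n$ is log-convex by the Cauchy–Schwarz inequality. Hence $\|T_ng\|_n\le(1+\varepsilon_n)\|g\|_n$, and this extends to all Lipschitz $g$ because $T_n1=1$.

Consequently the operator
$$R_ng=(1+\varepsilon_n)g-T_ng-\varepsilon_n\alpha_n(g)$$
is symmetric and nonnegative, and $R_n1=0$. Put $U_n(g)=\alpha_n(g^2)-\alpha_n(g)^2$ and $V_n(g)=\mathsf{Var}_nP(g)$. We obtain a seminorm $[\cdot]_n$, with
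$$0\le[g]_n^2:=\langle g,R_ng\rangle_n=(1+\varepsilon_n)U_n(g)-(n+1)V_n(g). \tag{11}$$

We next compute its evolution. The computation is analogous to the covariance equation of stochastic localization (Eldan, 2013). Let
$$Q_n=U_n-(n+1)V_n=\mathsf E_n[P(g^2)-P(g)^2]-nV_n,$$
and center $g$ under $\alpha_n$. The law of total variance gives $\mathsf E_nV_{n+1}=V_n-\|T_ng\|_n^2/(n+1)^2$. Since $\langle g,T_ng\rangle_n=(n+1)V_n$, it follows that
$$(n+1)\,\mathsf E_nQ_{n+1}=nQ_n+\|g-T_ng\|_n^2 .$$
Moreover,
$$\mathsf E_nU_{n+1}\le U_n,\qquad\|g-T_ng\|_n^2\le\|R_ng\|_n^2+\varepsilon_n^2U_n,\qquad(n+1)\varepsilon_{n+1}-n\varepsilon_n\le(1-\gamma)\varepsilon_n .$$
As $[g]_n^2=Q_n+\varepsilon_nU_n$, every $1$-Lipschitz $g$ satisfies
$$(n+1)\,\mathsf E_n[g]_{n+1}^2\le n[g]_n^2+\|R_ng\|_n^2+(1-\gamma)\varepsilon_n+\varepsilon_n^2. \tag{12}$$

*Step 2: reduction to finitely many test functions.* Let $\mathcal F$ consist of the coordinate functions and of the functions $z\mapsto|v\cdot z-a|$, with $|v|=1$ and $|a|\le r_0$. Lemma A.4 provides a finite set $\mathcal G\subset\mathcal F$ and $\delta_0>0$ such that, whenever $\mathcal W_1(\alpha_n,\nu)\le\delta_0$,
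$$\sup_{g\in\mathcal F}\alpha_n(|R_ng|)\le C\eta_n,\qquad\text{where }\ \eta_n:=\sum_{g\in\mathcal G}[g]_n^2. \tag{13}$$
Put $Y_n=n\eta_n$. Under the same condition, (12) and (13) give
$$\mathsf E_nY_{n+1}\le(1+\omega_n/n)\,Y_n+c_n, \tag{14}$$
where $\omega_n=C\max_{g\in\mathcal G}\|R_ng\|_\infty$ and $c_n=|\mathcal G|\{(1-\gamma)\varepsilon_n+\varepsilon_n^2\}$.

For $g\in\mathcal G$, the function $R_ng$ is $4$-Lipschitz and has mean zero. Thus $t=\|R_ng\|_\infty$ is at most $4$, and for every $\rho\in\mathcal P(\mathbb X)$
$$\frac t2\,\inf_{z\in\mathbb X}\rho\big(D(z,t/8)\big)\le\rho(|R_ng|). \tag{15}$$
For $\rho=\nu$, the right-hand side is at most $C\eta_n+4\mathcal W_1(\alpha_n,\nu)$.

Set $\bar\omega=(1-\gamma)/2$ if $\gamma<1$, and $\bar\omega=1/2$ if $\gamma=1$. Since $\nu$ has support $\mathbb X$, we can choose $\delta\le\delta_0$ such that the conditions
$$\eta_n\le\delta,\qquad\mathcal W_1(\alpha_n,\nu)\le\delta \tag{16}$$
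imply $\omega_n\le\bar\omega$ and $\alpha_n(\chi^2)\ge\nu(\chi^2)/2$.

*Step 3: decay of $\eta_n$ with positive probability.* Let $\tau$ be the first $n\ge n_0$ at which (16) fails. By (14), the process $\eta_n+\sum_{k\ge n}c_k/k$, stopped at $\tau$, is a nonnegative supermartingale. Also, $\mathcal W_1(\alpha_n,\nu)$ is bounded by the martingale $\mathsf E_n\mathcal W_1(P,\nu)$. The maximal inequality gives
$$\delta\,\mathsf P_{n_0}(\tau<\infty)\le\eta_{n_0}+\mathcal W_1(\alpha_{n_0},\nu)+\sum_{k\ge n_0}\frac{c_k}k+\mathsf E_{n_0}\mathcal W_1(P,\alpha_{n_0}).$$
The last two terms tend to zero, uniformly in the data, as $n_0\to\infty$. For the last one, use that $V_n(g)\le2/n$ for $1$-Lipschitz $g$, by (11), and that these functions are totally bounded modulo constants. By Lemma A.5, the first two terms are arbitrarily small with positive probability. We may therefore fix $n_0$ such that $\mathsf P(\tau=\infty)>0$.

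If $\gamma<1$, then $y_n=\mathsf E[Y_n;\tau>n]$ satisfies $y_{n+1}\le(1+\bar\omega/n)y_n+Cn^{-\gamma}$. Since $\bar\omega<1-\gamma$, this gives $y_n=O(n^{1-\gamma})$.

If $\gamma=1$, then $\sum_nc_n<\infty$. Put $\Pi_n=\prod_{k=n_0}^{n-1}(1+\omega_k/k)$. The process $Y_n/\Pi_n+\sum_{k\ge n}c_k$, stopped at $\tau$, is a nonnegative supermartingale. Hence, almost surely on $\{\tau=\infty\}$,
$$Y_n=O(\Pi_n)=O(n^{1/2}).$$
On the event that $P$ is thick with a given integer exponent $K$, Lévy's zero–one law shows that eventually $\alpha_n(D(z,r))\ge r^K/2$ for all $z\in\mathbb X$ and $r\le1/2$. Then (13) and (15), with $\rho=\alpha_n$, give
$$\omega_n=O\big(\eta_n^{1/(K+1)}\big)=O\big(n^{-1/(2K+2)}\big).$$
So $\Pi_n$ converges, and $Y_n$ is almost surely bounded on $\{\tau=\infty\}$.

In both cases there are $C_0<\infty$ and $p_0>0$ such that the events
$$E_n=\{\tau>n,\ \eta_n\le C_0n^{-\gamma}\}$$
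have probability at least $p_0$ for all $n\ge n_0$. Note that $E_n$ depends only on $X_1,\dots,X_n$.

*Step 4: oscillating test functions.* Extend $[\cdot]_n^2$ to complex functions as a Hermitian form, and let $e_\xi(z)=e^{i\xi\cdot z}$. We claim that on $E_n$
$$[\chi e_\xi]_n^2\le C\big\{\eta_n|\xi|^2+(1+|\xi|)^{-2}\big\},\qquad\xi\in\mathbb R^d. \tag{17}$$
Since $[g]_n^2\le2\|g\|_\infty^2$ by (11), we may assume $|\xi|\ge1$.

Take a smooth $0\le w\le1$ supported in $[-r_0,r_0]$ and equal to one on $[-r_0/2,r_0/2]$. Put $G_\xi(z)=w(\xi\cdot z/|\xi|)\,e_\xi(z)$. The function $\varphi(t)=w(t)e^{i|\xi|t}$ satisfies $\varphi(t)=\frac12\int|t-a|\varphi''(a)\,da$. Thus $G_\xi$ is a superposition of elements of $\mathcal F$, and (13) gives, for every $\xi\neq0$,
$$[G_\xi]_n^2\le\alpha_n(|R_nG_\xi|)\le C\eta_n(1+|\xi|)^2 .$$
Write $\chi=\int\check\chi(\zeta)e_\zeta\,d\zeta$, with $\check\chi$ rapidly decreasing. Then
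$$\chi e_\xi=\chi G_\xi=\int\check\chi(\zeta)\,e_\zeta G_\xi\,d\zeta,\qquad\|e_\zeta G_\xi-G_{\xi+\zeta}\|_\infty\le C|\zeta|/|\xi| .$$
Minkowski's inequality gives $[\chi e_\xi]_n\le C(\sqrt{\eta_n}\,|\xi|+|\xi|^{-1})$, which proves (17).

*Step 5: contradiction under i).* Let $\mathcal A_n=\{\xi:bn^{\gamma/2}\le|\xi|\le2bn^{\gamma/2}\}$, and let $g=\chi e_\xi$ with $\xi\in\mathcal A_n$. If $b>0$ is small and $n$ is large, (11) and (17) show that on $E_n$
$$(n+1)\,\mathsf E_n|P(g)|^2\ge\alpha_n(\chi^2)-[g]_n^2\ge\nu(\chi^2)/4. \tag{18}$$

The martingale $(\alpha_k(g))_{k\ge n}$ converges to $P(g)$. Its increments are
$$d_k=\frac{T_kg(X_{k+1})-\alpha_k(g)}{k+1}.$$
By Step 1, $\mathsf E_k|d_k|^2\le4/k^2$ and $|d_k|\le C|\xi|/k\le Cn^{-1/2}$. The inequality of Burkholder (1973, Theorem 21.1) gives
$$\mathsf E_n\Big|\sum_{k\ge n}d_k\Big|^4\le C\,\mathsf E_n\Big(\sum_{k\ge n}\mathsf E_k|d_k|^2\Big)^2+C\,\mathsf E_n\sup_{k\ge n}|d_k|^4\le\frac C{n^2}.$$
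Together with (18), this yields $\mathsf E_n|P(g)|^4\le C(\mathsf E_n|P(g)|^2)^2$ on $E_n$.

Now put
$$I_n=\int_{\mathcal A_n}|\xi|^{2s}|P(\chi e_\xi)|^2\,d\xi .$$
Since $\gamma(2s+d)/2=1$, (18) shows that $\mathsf E_nI_n\ge c>0$ on $E_n$. Minkowski's inequality shows that $\mathsf E_nI_n^2\le C(\mathsf E_nI_n)^2$ on $E_n$. By the Paley–Zygmund inequality, $\mathsf P(I_n\ge c/2)$ stays bounded away from zero. But i) gives $\chi P\in H^s(\mathbb R^d)$, so $I_n\to0$ almost surely. This is a contradiction.

*Step 6: contradiction under ii).* Here $\gamma=2/d$. We first bound a third moment. Let $0\le g\le1$ be Lipschitz, and put
$$m=n\alpha_n(g),\qquad t=(n+1)\alpha_{n+1}(g)=m+T_ng(X_{n+1}).$$
By (11) at sample size $n+1$, we have $n^2\mathsf E_{n+1}P(g)^2\le t^2+2t\le2t^2+1$. Therefore
$$\begin{aligned}n^3\,\mathsf E_nP(g)^3&=n^3\,\mathsf E_n\big[g(X_{n+1})\,\mathsf E_{n+1}P(g)^2\big]\\&\le m(4m^2+1)+4n\|T_ng\|_n^2\le4m^3+17m .\end{aligned} \tag{19}$$

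Fix a smooth, compactly supported $0\le\psi\le1$ with integral one. Let $h=Mn^{-1/d}$ and $g_y(z)=\chi(z)\psi((z-y)/h)$ for $y\in\mathbb R^d$. Plancherel's theorem and (17) give, on $E_n$,
$$\int[g_y]_n^2\,dy=\frac{h^{2d}}{(2\pi)^d}\int|\hat\psi(h\xi)|^2[\chi e_\xi]_n^2\,d\xi\le Ch^d\big\{C_0M^{-2}+o(1)\big\}.$$
On the other hand, $\int\alpha_n(g_y^2)\,dy=h^d\alpha_n(\chi^2)\int\psi^2$. Fixing $M$ large, we find $c>0$ such that, on $E_n$ and for large $n$,
$$\int n\big\{\alpha_n(g_y^2)-[g_y]_n^2\big\}\,dy\ge c. \tag{20}$$

Put $m_y=n\alpha_n(g_y)$ and $\Delta_y=nP(g_y)-m_y$. The integrand in (20) vanishes outside a fixed bounded set. It is at most $m_y$, and by (11) it is also at most $m_y^2/n+2\mathsf E_n\Delta_y^2$. Fix $N,J>0$. Use the first bound where $m_y>N$. Elsewhere use the second, together with $\Delta_y^2\le J|\Delta_y|+|\Delta_y|^3/J$ and (19). Taking expectations,
$$cp_0\le\mathsf E\int m_y1_{\{m_y>N\}}\,dy+2J\,\mathsf E\int|\Delta_y|\,dy+C_N\Big(\frac1n+\frac1J\Big). \tag{21}$$

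Let $f$ be a jointly measurable density of $P$ on $O$. Then $f_n=\mathsf E_nf$ is a density of $\alpha_n$ on $O$. Since $P$ is a function of the infinite sample, martingale convergence gives
$$\mathsf E\int|\Delta_y|\,dy\le M^d\,\mathsf E\int_O|f-f_n|\longrightarrow0 .$$
Moreover, $m_y$ is at most $M^d$ times the convolution of $f_n1_O$ with a probability density. Jensen's inequality and the bound $m1_{\{m>N\}}\le2(m-N/2)_+$ show that the first term on the right of (21) is at most
$$2\,\mathsf E\int_O(M^df-N/2)_+ .$$
Letting $n$, then $J$, then $N$ tend to infinity in (21) gives $cp_0\le0$. This contradiction completes the proof. $\square$

### 3.3 A refinement of Theorem 3.1

The computations of Section 3.1 also locate the posterior for every data set. The next proposition is proved in Appendix B.

**Proposition 3.1.** *Under the logistic Brownian prior, for every $n\geq1$ and $x\in[0,1]^n$,*
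$$\int\mathcal W_1(\rho,\mathfrak e^x)\,\pi_n(d\rho|x)\le\frac{1+\sqrt2/\sigma}{\sqrt n}.$$
*Hence, if $\xi_1,\dots,\xi_n$ are independent with any law $P_0$ on $[0,1]$, then for every $p\ge1$*
$$\mathsf E\,\mathbb W_p\big(\pi_n(\cdot|\xi_1,\dots,\xi_n),\delta_{P_0}\big)\le\Big(\frac{3/2+\sqrt2/\sigma}{\sqrt n}\Big)^{1/p}.$$

The law $P_0$ may be atomic or singular. The order $n^{-1/(2p)}$ is minimax, as is seen from laws supported on $\{0,1\}$. For comparison, Corollary 3.1 of Camerlenghi et al. (2022) gives the order $n^{-1/(2p+2)}$ when applied to the Dirichlet process on $[0,1]$.

## 4 Examples

### 4.1 Logistic Gaussian process priors

Let $P$ have density proportional to $e^W$ on $[0,1]^d$, where $W$ is a continuous Gaussian process whose support, modulo constants, is all of $C([0,1]^d)$. The prior has full support and $P$ is thick. If $d\ge2$, Theorem 3.2 shows that no choice of mean or covariance makes it non-expansive.

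If $d=1$, the same conclusion holds whenever the paths are Hölder of some order larger than $1/2$. This covers fractional Brownian motion with Hurst index above $1/2$, Matérn processes with smoothness above $1/2$, and the squared exponential process. At Hurst index $1/2$, Theorem 3.1 applies instead.

### 4.2 Mixture priors

Consider any prior with full support whose densities are infinitely differentiable on a fixed open set. An example is the random Bernstein polynomial of Petrone (1999), with a degree of unbounded support. Assumption i) holds for every $s$. Hence, for every $\gamma>0$, we have $L_n>1+n^{-\gamma}$ for infinitely many $n$. The support assumption cannot simply be dropped, since a prior concentrated on one smooth density has $L_n=0$.

## 5 Discussion

On the line, the stability of the Dirichlet process is compatible with continuous densities, up to exactly Brownian regularity. In dimension three or more, it is incompatible with domination for every prior with full support.

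Three questions remain open. First, we do not know whether thickness can be removed when $\gamma=1$. Removing it would exclude all dominated priors with full support in the plane. Second, Theorem 3.2 does not prevent a smoother prior from having $1<\sup_nL_n<\infty$, and integrated Brownian motion is a natural case to examine. Third, Theorem 3.2 concerns $p=1$, since its proof uses that $T_n$ controls Lipschitz constants. The threshold for $p>1$ may be different.

## Appendix A. Auxiliary lemmas of Section 3

**Lemma A.1.** *Under $\mathsf Q_x$, any two variables of the form $\phi(t)$, $e^{\phi(t)}$ or $A[s,t]$ have nonnegative covariance.*

*Proof.* We use the FKG inequality in the following form (Fortuin et al., 1971; Karlin and Rinott, 1980). If a probability density $g$ on a Euclidean space satisfies $g(u\vee v)g(u\wedge v)\ge g(u)g(v)$, then any two square integrable, coordinatewise nondecreasing functions have nonnegative covariance.

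Take a partition $0=t_0<\dots<t_N=1$ containing the $x_i$ and the times involved. Replace $A$ by $\sum_{j\geq1}(t_j-t_{j-1})e^{\phi(t_j)}\delta_{t_j}$, both in the two variables and in (2). The vector $(\phi(t_j))_j$ then has a density of the form
$$\exp\Big\{\sum_j\frac{u_{j-1}u_j}{\sigma^2(t_j-t_{j-1})}+\sum_jF_j(u_j)\Big\},$$
which satisfies the condition. Let the mesh tend to zero, and use dominated convergence with (3). $\square$

**Lemma A.2.** *If $\pi$ has full support, then $\zeta_n:=\sup_x\mathcal W_1(\alpha_n(\cdot|x),\mathfrak e^x)$ tends to zero along any sequence of sample sizes for which $\ell_n\le2$.*

*Proof.* Let $\rho_1,\dots,\rho_N$ be an $\epsilon$-net of $(\mathcal P(\mathbb X),\mathcal W_1)$. Each event $\{\mathcal W_1(P,\rho_j)<\epsilon/2\}$ has positive probability. The empirical and predictive measures both converge to $P$ almost surely. So, for large $n$, there is $y^j\in\mathbb X^n$ such that both $\mathfrak e^{y^j}$ and $\alpha_n(\cdot|y^j)$ lie within $\epsilon$ of $\rho_j$.

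Given $x$, choose $j$ with $\mathcal W_1(\mathfrak e^x,\rho_j)\le\epsilon$. Then $\mathcal W_1(\alpha_n(\cdot|x),\alpha_n(\cdot|y^j))\le4\epsilon$, and so $\zeta_n\le6\epsilon$. $\square$

In the remaining lemmas, $\mathbb X$, $\nu$, $r_0$ and $\mathcal F$ are as in Section 3.2. The next one is an inequality of Korn type for monotone vector fields.

**Lemma A.3.** *Let $\rho$ be a probability measure on $E\subset\mathbb X$ with mean $\bar z$ and covariance matrix $\Sigma\ge c_0I$. Let $F:E\to\mathbb R^d$ be bounded and measurable, with*
$$m(z,y):=(F(z)-F(y))\cdot(z-y)\ge0\qquad\text{on }E\times E.$$
*Put $K_{ij}=\mathsf{Cov}_\rho(F_i,z_j)$ and $\Lambda=-\Sigma^{-1}K^\top$. Then $\operatorname{tr}K\ge0$ and, with $C=C(c_0,d)$,*
$$\|F-\rho(F)-\Lambda(z-\bar z)\|_{L^1(\rho)}+|\Lambda+\Lambda^\top|\le C\operatorname{tr}K .$$

*Proof.* Center $z$ and $F$. Then $\iint m\,d\rho\,d\rho=2\operatorname{tr}K$, and
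$$\int m(z,y)\,y\,\rho(dy)=w-\Sigma\{F(z)-\Lambda z\}$$
for a constant vector $w$. The left-hand side has mean $w$ and $L^1$ norm at most $2\operatorname{tr}K$. This bounds $\|F-\Lambda z\|_{L^1}$.

Integrating $F-\Lambda z$ against $z^\top$ gives $|K-\Lambda\Sigma|\le C\operatorname{tr}K$. Since $K=-\Lambda^\top\Sigma$, this bounds $\Lambda+\Lambda^\top$. $\square$

**Lemma A.4.** *There are $\delta_0>0$, $C<\infty$ and a finite $\mathcal G\subset\mathcal F$ with the following property. Let $\mathcal W_1(\rho,\nu)\le\delta_0$. Let $R$ be a linear operator on Lipschitz functions which is symmetric and nonnegative for the inner product $\langle\cdot,\cdot\rangle$ of $L^2(\rho)$. Suppose that $R1=0$ and that, for some $c>0$,*
$$\operatorname{Lip}(cg-Rg)\le c\operatorname{Lip}(g)\qquad\text{for all }g. \tag{22}$$
*Then $\sup_{g\in\mathcal F}\rho(|Rg|)\le C\sum_{g\in\mathcal G}\langle g,Rg\rangle$.*

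*Proof.* For $|v|=1$ and $|a|\le r_0$, put $h_\pm=(\pm(v\cdot z-a))_+\le1$. The integrals $\int(w\cdot z-w_0)^2h_\pm\,d\nu$ are positive and continuous on the compact set of parameters with $|w|^2+w_0^2=1$. Their integrands are uniformly Lipschitz. If $\delta_0$ is small, the corresponding integrals under $\rho$ are therefore at least some $c_0>0$.

Let $E_+=\{z\in\mathbb X:v\cdot z\ge a\}$ and $E_-=\mathbb X\setminus E_+$. Put $p_\pm=\rho(E_\pm)$, $\rho_\pm=\rho(\cdot|E_\pm)$ and $m_\pm=\rho_\pm(h_\pm)$. By the preceding bound, $p_\pm,m_\pm\in[c_0,1]$, and the covariance matrices of $\rho$ and $\rho_\pm$ are at least $c_0I$.

If $\Phi:\mathbb X\to\mathbb R^d$ is $1$-Lipschitz and $\Phi(z)-\Phi(y)=z-y$ for two points $z,y$, then (22), applied to the scalar function $\Phi\cdot(z-y)$, gives
$$(R\Phi(z)-R\Phi(y))\cdot(z-y)\ge0. \tag{23}$$

*Linear functions.* Let $b_i=Rz_i$ and $\eta_0=\sum_i\langle z_i,Rz_i\rangle$. By (23) for the identity map, Lemma A.3 applies to $F=b$. Its matrix $K$ is symmetric and nonnegative with trace $\eta_0$, so $|K|\le\eta_0$. Since $\rho(b)=0$, we get
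$$\rho(|b|)\le C\eta_0. \tag{24}$$

*The functions $|v\cdot z-a|$.* The number $\eta_0$ is invariant under orthogonal changes of coordinates, so we may take $g=|z_1-a|$. Put $u=Rg$ and $\eta'=\eta_0+\langle g,Rg\rangle$.

Apply (23) to the folding maps $\Phi^\pm=(\pm g,z_2,\dots,z_d)$. It shows that $F^\pm=(\pm u,b_2,\dots,b_d)$ satisfies the assumptions of Lemma A.3 on $(E_\pm,\rho_\pm)$. By (24), the corresponding trace is $t_\pm+O(\eta_0)$, where $t_\pm=\mathsf{Cov}_{\rho_\pm}(u,g)$. Hence $t_\pm\ge-C\eta_0$.

Since $h_\pm=\{g\pm(z_1-a)\}/2$, the Cauchy–Schwarz inequality for the form $\langle\cdot,R\,\cdot\rangle$ gives
$$p_\pm\{t_\pm+m_\pm\rho_\pm(u)\}=\langle h_\pm,Rg\rangle=O(\eta'). \tag{25}$$
Divide by $m_\pm$ and add the two relations. As $\rho(u)=0$, we obtain
$$\frac{p_+t_+}{m_+}+\frac{p_-t_-}{m_-}=O(\eta').$$
With the lower bounds on $t_\pm$, this gives $t_\pm=O(\eta')$. Then (25) gives $\rho_\pm(u)=O(\eta')$.

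The traces are thus $O(\eta')$, and Lemma A.3 approximates $F^\pm$ within $O(\eta')$ by an affine map with matrix $\Lambda^\pm$. We have $\|w\cdot(z-\bar z)\|_{L^1(\rho_\pm)}\ge c_0|w|$ for every vector $w$. So (24) forces rows $2,\dots,d$ of $\Lambda^\pm$ to be $O(\eta')$. The bound on $\Lambda^\pm+(\Lambda^\pm)^\top$ then controls the first row as well. It follows that
$$\rho(|Rg|)\le C\big(\eta_0+\langle g,Rg\rangle\big). \tag{26}$$

*The finite family.* Let $\mathcal G$ consist of the coordinates and of a finite $\epsilon$-net of $\mathcal F$ in the uniform norm. Put $N=\sup_{g\in\mathcal F}\rho(|Rg|)$, which is finite by (22) and $\rho(Rg)=0$. If $g,g'\in\mathcal F$ and $\|g-g'\|_\infty\le\epsilon$, then
$$\langle g,Rg\rangle-\langle g',Rg'\rangle=\langle g-g',Rg+Rg'\rangle\le2\epsilon N .$$
By (24) and (26), $N\le C\sum_{g\in\mathcal G}\langle g,Rg\rangle+C\epsilon N$, with $C$ independent of $\epsilon$. Take $\epsilon=1/(2C)$. $\square$

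The operator $R_n$ of Section 3.2 satisfies (22) with $c=1+\varepsilon_n$.

**Lemma A.5.** *In the setting of Section 3.2, for every $\epsilon>0$ and all large $n$,*
$$\mathsf P\big(\eta_n+\mathcal W_1(\alpha_n,\nu)<\epsilon\big)>0 .$$

*Proof.* The quantity is continuous in $x$, so it suffices to find one $x\in\mathbb X^n$ at which it is smaller than $\epsilon$.

Let $g_1,\dots,g_J$ be the elements of $\mathcal G$, centered under $\nu$. For $\theta\in[-b,b]^J$, with $bJ<1$, put $\nu_\theta=(1+\sum_j\theta_jg_j)\nu$ and
$$\Psi_j(\theta)=\int\big\{\mathfrak e^y(g_j)-\alpha_{n+1}(g_j|y)\big\}\,\nu_\theta^{\otimes(n+1)}(dy).$$
Then $|\Psi_j|\le\zeta_{n+1}$. The integrand is symmetric in $y$ and $\nu(g_j)=0$, so
$$\partial_{\theta_j}\Psi_j(\theta)=\int\nu\big(g_j(g_j-T_ng_j)\big)\,\nu_\theta^{\otimes n}(dx).$$
The function $g_j(g_j-T_ng_j)$ is $6$-Lipschitz. Hence the last integrand differs from $[g_j]_n^2$ by at most $6\mathcal W_1(\alpha_n,\nu)+\varepsilon_n$.

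Let $\mathsf E'$ denote the average over $\theta$ uniform on the cube and $x\sim\nu_\theta^{\otimes n}$. Integrating the derivative in $\theta_j$ gives
$$\mathsf E'\eta_n\le J\big\{\zeta_{n+1}/b+\varepsilon_n+6\,\mathsf E'\mathcal W_1(\alpha_n,\nu)\big\}.$$
Also,
$$\mathsf E'\mathcal W_1(\alpha_n,\nu)\le\zeta_n+\mathsf E'\mathcal W_1(\mathfrak e^x,\nu_\theta)+bJ .$$
By Lemma A.2 and the Glivenko–Cantelli theorem, both averages are $O(b)+o(1)$. Choose $b$ small and then $n$ large. $\square$

## Appendix B. Proof of Proposition 3.1

Write $\lambda=\lambda_x$ and $F(t)=\alpha_n([0,t]|x)$. The independence of $\Gamma$ and $P=A/\Gamma$ gives
$$0\le\mathsf{Cov}_x(A[0,t],A[t,1])=nF(t)(1-F(t))-n(n+1)\,\mathsf{Var}_xP[0,t].$$
On the line, $\mathcal W_1$ is the $L^1$ distance between distribution functions. Hence
$$\mathsf E_x\mathcal W_1\big(P,\alpha_n(\cdot|x)\big)\le\frac1{2\sqrt{n+1}}. \tag{27}$$

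It remains to bound
$$\beta(t)=\int_0^t\lambda(s)\,ds-\#\{i:x_i\le t\}.$$
We have $\lambda(t)=Z(x,t)/Z(x)$, where $(x,t)$ is the sample with $t$ appended. By (6) with $G=1$, the function $\lambda$ is continuous and piecewise $C^1$. Away from the $x_i$,
$$\frac{\lambda'(t)}{\sigma^2\lambda(t)}=\frac12+\#\{i:x_i>t\}-\mathsf E_{(x,t)}A[t,1]=\beta(t)+\frac12-\frac{\mathsf{Cov}_x(A[t,1],e^{\phi(t)})}{\lambda(t)}.$$
The last ratio lies in $[0,1]$, by (4) and Lemma A.1. Therefore
$$(\beta-\tfrac12)\lambda\le\sigma^{-2}\lambda'\le(\beta+\tfrac12)\lambda. \tag{28}$$

The function $\beta$ has derivative $\lambda$ between its jumps, and all its jumps are downward. Also $\beta(0)\le0$ and $\beta(1)=0$. If $\beta(t)>1/2$, let $t_0$ be the last time before $t$ at which $\beta\le1/2$. Then (28) gives
$$\tfrac12\big(\beta(t)-\tfrac12\big)^2\le\int_{t_0}^t(\beta-\tfrac12)\lambda\le\sigma^{-2}\lambda(t).$$
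If $\beta(t)<-1/2$, argue in the same way to the right of $t$, with the other inequality in (28). In all cases,
$$|\beta(t)|\le\frac12+\frac{\sqrt{2\lambda(t)}}\sigma .$$
Since $\int_0^1\lambda=n$, it follows that
$$\mathcal W_1\big(\alpha_n(\cdot|x),\mathfrak e^x\big)=\frac1n\int_0^1|\beta|\le\frac1{2n}+\frac{\sqrt2}{\sigma\sqrt n}.$$
Together with (27), this proves the first assertion. The second follows from $\mathsf E\mathcal W_1(\mathfrak e^\xi,P_0)\le1/(2\sqrt n)$, the bound $\mathcal W_p^p\le\mathcal W_1$ on $[0,1]$, and Jensen's inequality. $\square$

## References

Bialek, W., Callan, C.G. and Strong, S.P. (1996). Field theories for learning probability distributions. *Phys. Rev. Lett.* 77, 4693–4697.

Burkholder, D.L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

Camerlenghi, F., Dolera, E., Favaro, S. and Mainini, E. (2022). Wasserstein posterior contraction rates in non-dominated Bayesian nonparametric models. arXiv:2201.12225.

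Chae, M., De Blasi, P. and Walker, S.G. (2021). Posterior asymptotics in Wasserstein metrics on the real line. *Electron. J. Stat.* 15, 3635–3677.

Dolera, E., Favaro, S. and Giordano, M. (2026). Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130.

Dolera, E., Favaro, S. and Mainini, E. (2024). Strong posterior contraction rates via Wasserstein dynamics. *Probab. Theory Related Fields* 189, 659–720.

Dolera, E. and Mainini, E. (2023). Lipschitz continuity of probability kernels in the optimal transport framework. *Ann. Inst. Henri Poincaré Probab. Stat.* 59. arXiv:2010.08380.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 532–569.

Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.

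Fortuin, C.M., Kasteleyn, P.W. and Ginibre, J. (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22, 89–103.

James, L.F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Stat.* 36, 76–97.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* 10, 467–498.

Lenk, P.J. (1988). The logistic normal distribution for Bayesian, nonparametric, predictive densities. *J. Amer. Statist. Assoc.* 83, 509–516.

Leonard, T. (1978). Density estimation, stochastic processes and prior information. *J. Roy. Statist. Soc. Ser. B* 40, 113–146.

Petrone, S. (1999). Random Bernstein polynomials. *Scand. J. Stat.* 26, 373–393.

Sprungk, B. (2020). On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems* 36, 055015.

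Stuart, A.M. (2010). Inverse problems: a Bayesian perspective. *Acta Numer.* 19, 451–559.

van der Vaart, A.W. and van Zanten, J.H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* 36, 1435–1463.
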